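# One Lossy Kerr Mode Replaces Exponentially Many Gaussian Modes in Continuous-Variable Quantum Reservoir Computing

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear optical reservoir stores a signal by adding up the imprints of its past inputs, so every interaction between different times must wait for the readout. A Kerr element in a feedback loop lets those inputs interact as they arrive. Soh recently argued that one such mode replaces a number of Gaussian modes proportional to the feedback depth, an advantage that loss caps and that takes many shots to observe. We show that the advantage is exponential, at every fixed loss and in a single shot. A Kerr mode with at most $\bar n$ photons on average, driven by suitable coherent pulses, computes the running parity of the adjacent products $u_{k-1}u_k$ for $e^{\Omega(\bar n)}$ steps. Its output is an affine function of one homodyne sample. A Gaussian reservoir with $e^{c\bar n}$ modes does essentially no better than guessing, even with an arbitrary injected encoding, an arbitrary collective measurement, and doubly exponential energy and shot count. The exponential is optimal: $e^{O(\bar n)}$ Gaussian modes reproduce every such loop. Along the way we prove that one lossy Kerr mode can run any finite automaton. We also show that at every nontrivial Kerr coupling, a single fixed loop has a bilinear kernel of infinite rank. All statements concern the exact quantum channel.

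## 1 Introduction

A reservoir computer lets a signal drive a physical system and extracts its answer with a simple readout. Gaussian optics can approximate every fading-memory map in this way if enough modes are available [2]. The value of a nonlinear element is therefore measured by the number of Gaussian modes it saves.

Soh [1] studied this number for a Kerr element in a delayed feedback loop. The central result there ([1], Theorem 3 and Corollary 2) compares ranks of Volterra kernels. Matching a loop in which light survives $D$ round trips takes of order $D$ Gaussian modes at minimal readout degree, and of order $\sqrt D$ at unrestricted degree. The argument is an expansion in the Kerr coupling $\chi$. The trained test reported in [1] found no advantage, and an operational separation was left open.

We prove an operational separation and determine its growth with the photon budget $\bar n$.

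| | Ref. [1] | This paper |
|---|---|---|
| Gaussian modes needed | $\Theta(D)$ or $\Theta(\sqrt D)$ | $e^{\Theta(\bar n)}$ at each fixed $D$ |
| Gaussian failure | cannot match a kernel exactly | essentially no better than guessing |
| Kerr readout | degree $\le2$, many shots | degree 1, one shot |
| Kerr dynamics | expansion in $\chi$ | exact channel |
| Bilinear rank at memory depth $M$ | $\min(D,M)$ | $M$ |

**Why a linear reservoir needs so many modes.** The mean and covariance of a Gaussian reservoir are sums of single-time contributions. We may group these into a contribution from the odd times and one from the even times. If the target couples every input to its neighbours, the first group must describe the odd inputs almost completely, because it was formed without knowledge of the even ones. The reservoir is forced to store a fixed fraction of the whole history.

**Why one Kerr mode suffices.** The same target needs only four states if they are updated as the inputs arrive. We assign each state a small region of phase space. A short train of pulses, bent by the Kerr effect, moves each region into the region of its successor. An error then requires a quantum fluctuation comparable to the field itself, and this is exponentially unlikely.

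**Why loss sets both bounds.** Loss shrinks each region into the interior of the next, so small errors do not accumulate. The logical state outlives the photons that carry it, and the feedback depth no longer limits the memory. Loss also leaves any two states of bounded energy with some overlap. This forces forgetting after an exponentially long time and gives the matching upper bound.

**The price: photons and designed pulses.** The exponential separation uses a weak coupling $\chi\propto1/\bar n$ and pulse patterns chosen for the task. The Gaussian competitor may also choose its encoding, and it is allowed far more energy. Our constants are not optimized, and we give no hardware estimate.

**Relation to prior work.** The closest work is [1], whose architecture and Gaussian baseline we adopt. None of its results is used in our proofs. Other limits on Gaussian reservoirs concern capacity at a fixed delay [3], or the functions reachable at bounded readout order [4, 5]. Kerr reservoirs have been studied numerically without and with delay [6, 7], and universality has been obtained for an atom in front of a mirror [8]. Limits of linear recurrences on finite-state tasks are also studied in machine learning [9]. We know of no earlier exponential mode-count separation between one Kerr mode and Gaussian reservoirs.

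Several ingredients have established sources.

- Input masks come from time-delay reservoir computing [10], and the classical limit of the loop is the Ikeda map [11].
- Networks of Kerr cavities have been proposed as sequential logic [12]. Exponentially slow switching of bistable cavities is well known; see, for example, [13].
- Polynomial gates can be built by commutators [14], a Kerr gate becomes a cubic gate in a squeezed and displaced frame [15], and strong drives make a weak Kerr effect useful for control [16]. Lemma 2 adapts these ideas to a loop that has only displacements as controls and loses a fixed fraction of its light on every pass.
- Lemma 3 combines Hepp's moving frame [17] with a weight of Combes–Thomas type [18].
- Lemma 1 uses the discrepancy argument for the inner product function [19].
- The upper bound follows Hairer and Mattingly's proof of Harris' theorem [20], with an analytic continuation like that used for erasure noise in [21].

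Section 2 fixes the model, and Section 3 bounds the Gaussian reservoir. Sections 4 and 5 construct the Kerr machine. Section 6 proves the separation, and Section 7 shows that it is optimal. Section 8 returns to kernel rank.

## 2 Setup and standing hypotheses

**The Kerr loop.** One bosonic mode $\hat a$, with $\hat n=\hat a^\dagger\hat a$, circulates in a loop. In each round trip it passes a tap of amplitude transmission $r\in(0,1)$, receives a coherent pulse $\beta\in\mathbb C$, and crosses the Kerr element:

$$
\mathcal E_\beta(\rho)=\hat U\hat D(\beta)\,\mathcal L_{r^2}(\rho)\,\hat D(\beta)^\dagger\hat U^\dagger,
\qquad \hat U=e^{-\frac{i\chi}{2}\hat a^{\dagger2}\hat a^2}. \tag{1}
$$

Here $\mathcal L_\tau$ is the pure-loss channel of transmissivity $\tau$, and $\hat D$ is the displacement operator. Loss followed by displacement is equivalent to one coupler fed with a coherent ancilla. Thus (1) is the one-bin collision model of [1], reduced to a single coupler and run without squeezing. The mode $\hat a$ is the delay bin itself, so the delay line hides no further memory. The feedback depth $D\propto1/|\ln r|$ is fixed by $r$.

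**Input and drive.** The loop starts in vacuum. Each input symbol $u$ is presented as a fixed *mask* of $L$ pulses $\beta_1(u),\dots,\beta_L(u)$.

**Hypothesis 1 (Photon budget).** All pulses satisfy $|\beta|\le(1-r)\sqrt{\bar n}$.

The quantity $\langle\hat a^{\dagger j}\hat a^j\rangle^{1/2}$ is preserved by $\hat U$ and multiplied by $r^j$ under loss. The triangle inequality and convexity give, over one round trip,

$$
\langle\hat n\rangle'\le\big(r\langle\hat n\rangle^{1/2}+(1-r)\bar n^{1/2}\big)^2\le r\langle\hat n\rangle+(1-r)\bar n. \tag{2}
$$

The triangle inequality applies to $(\hat a+\beta)^2$ as well. By induction from vacuum, at all times

$$
\langle\hat n\rangle\le\bar n,\qquad\langle\hat a^{\dagger2}\hat a^2\rangle\le\bar n^2. \tag{3}
$$

**Kerr readout.** Let $\hat q_\theta=(e^{-i\theta}\hat a+e^{i\theta}\hat a^\dagger)/\sqrt2$. After each symbol we homodyne the light leaving the tap. Up to scale, this *sample* is a measurement of $\hat q_\theta$ plus independent centred Gaussian noise of variance $r^2/[2(1-r^2)]$. Any fixed variance would do in the proofs. The tapped light is already traced out in (1), so measuring it does not change the marginal distribution of later samples.

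**The Gaussian reservoir.** The competitor has $N$ modes with quadrature vector $\hat\xi=(\hat q_1,\hat p_1,\dots,\hat q_N,\hat p_N)^\top$, and starts in a fixed Gaussian state. The count $N$ includes all memory, such as delay bins and stored taps.

**Hypothesis 2 (Injected encoding).** The state after $k$ symbols is Gaussian, with mean and covariance

$$
\mu_k=S_k\mu_{k-1}+\eta_k(u_k),\qquad V_k=S_kV_{k-1}S_k^\top+\Gamma_k(u_k), \tag{4}
$$

where the matrices $S_k$ do not depend on the input.

This contains the baseline of [1], with or without masks. The encodings $\eta_k,\Gamma_k$ may be arbitrary functions. We assume neither contraction nor time invariance. Write $\vartheta_k=(\mu_k,V_k)\in\mathbb R^p$, where $p=N(2N+3)$.

**Gaussian readouts.** We allow two kinds.

- A *polynomial readout of degree $d$* is any polynomial of degree at most $d$ in the exact entries of $\vartheta_k$. It has no shot noise and no energy limit. It includes all the degree-$d$ moment and cumulant readouts of [1].
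- A *measurement readout with $R$ shots and energy $E$* is any joint quantum measurement on $R$ copies of the state, with any postprocessing. We require $\langle\hat\xi^\top\hat\xi\rangle\le E$ at readout for every input. The uncertainty relation gives $E\ge N$.

Trace distance means $\frac12\|\rho-\sigma\|_1$ throughout.

## 3 The odd–even cut and the discriminating target

For inputs $u_k\in\{0,1\}$, our target is the Rudin–Shapiro sign

$$
y_k=(-1)^{u_1u_2+u_2u_3+\cdots+u_{k-1}u_k}. \tag{5}
$$

Fix $T=2m$, and split the input into $v_i=u_{2i-1}$ and $w_i=u_{2i}$ for $1\le i\le m$. Any output at time $T$ is then a matrix with rows $v$ and columns $w$.

The exponent in (5) equals $\sum_iv_i(w_{i-1}+w_i)$, with $w_0=0$. The map $w\mapsto(w_{i-1}+w_i)_i$ is a bijection modulo two. Hence $y_T(v,w)$ is a $2^m\times2^m$ sign matrix with orthogonal rows.

**Lemma 1 (Gaussian confinement).** *Assume Hypothesis 2. In (b) and (c), let the input be uniform on $\{0,1\}^T$.*

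*(a) For any input alphabet, the output matrix of a polynomial readout of degree $d$ has rank at most $(d+1)^p$.*

*(b) Such a readout satisfies $\mathbb E(\hat y_T-y_T)^2\ge1-(d+1)^p2^{-m}$.*

*(c) If a measurement readout guesses $y_T$ with probability at least $\frac12+\gamma$, where $\gamma>0$, then*

$$
m\le12N^2\log_2(21RE^2/\gamma). \tag{6}
$$

*Proof.* Unrolling (4) gives a decomposition

$$
\vartheta_T(v,w)=\vartheta^{\rm odd}(v)+\vartheta^{\rm even}(w). \tag{7}
$$

*(a)* Expand the readout in monomials of $\vartheta^{\rm odd}(v)$. There are at most $(d+1)^p$ of them, and their coefficients depend only on $w$.

*(b)* All singular values of $y_T$ equal $2^{m/2}$. By the Eckart–Young theorem, its squared Frobenius distance from a matrix of rank $j$ is at least $(2^m-j)2^m$. Divide by $4^m$ and use (a).

*(c)* We first show that close parameters give close states. A phase-space displacement by $\zeta\in\mathbb R^{2N}$ is generated by a linear combination of quadratures whose coefficient vector has norm $|\zeta|$. It moves a purification of a state of energy at most $E$ by at most $|\zeta|\sqrt E$ in norm. By convexity, a random displacement moves the state by at most $(E\,\mathbb E|\zeta|^2)^{1/2}$ in trace distance.

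Suppose two such Gaussian states have parameters $(\mu,V)$ and $(\mu',V')$ that differ entrywise by at most $\delta\le1$. Put $t=2N\delta$, so that $\|V-V'\|\le t$. Both states can be turned into the Gaussian state $(\mu',V'+tI)$ by Gaussian random displacements:

- For the second state, use mean zero and covariance $tI$. Then $\mathbb E|\zeta|^2=4N^2\delta$.
- For the first, use mean $\mu'-\mu$ and covariance $V'-V+tI$. Then $\mathbb E|\zeta|^2\le10N^2\delta$.

The two states are therefore within trace distance $6N\sqrt{E\delta}$. With $\delta=\gamma^2/(144R^2N^2E)$, their $R$-fold tensor powers are within $\gamma/2$.

The vectors $\vartheta_T(v,0)$ lie in $[-E,E]^p$. A grid of side $\delta$ partitions the strings $v$ into $G$ classes, where

$$
G\le(3E/\delta)^p\le(21RE^2/\gamma)^{2p}.
$$

By (7), two strings in one class have $\delta$-close parameters for *every* $w$.

Let $h(v,w)\in[-1,1]$ be the expected value of the guess. Replacing $v$ by a fixed representative of its class $\mathcal C$ changes $h$ by at most $\gamma$. Orthogonality of the rows and Cauchy–Schwarz give

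$$
2\gamma\le\mathbb E[h\,y_T]\le\gamma+2^{-m}\sum_{\mathcal C}\mathbb E_w\Big|\sum_{v\in\mathcal C}y_T(v,w)\Big|
\le\gamma+2^{-m}\sum_{\mathcal C}\sqrt{|\mathcal C|}\le\gamma+\sqrt{G2^{-m}}.
$$

Thus $2^m\le G/\gamma^2\le(21RE^2/\gamma)^{2p+2}$. Since $2p+2\le12N^2$, this proves (6). ∎

## 4 Two lemmas on the Kerr loop

For $\chi>0$, rescale the field amplitude $\alpha$ and the pulse as $z=\sqrt\chi\,\alpha$ and $b=\sqrt\chi\,\beta$. The classical counterpart of (1) is

$$
F_b(z)=f(rz+b),\qquad f(z)=ze^{-i|z|^2}.
$$

For a mask $\mathbf b\in\mathbb C^L$, put $F_{\mathbf b}=F_{b_L}\circ\cdots\circ F_{b_1}$. Let $\Phi_{\mathbf b}$ be the corresponding quantum channel, with pulses $b_j/\sqrt\chi$. The first lemma programs the classical map. The second shows that the quantum state follows it.

**Lemma 2 (Pulse programming).** *Fix $r\in(0,1)$, finitely many real polynomials $P_u$, a compact set $B\subset\mathbb R^2$, and $\delta>0$. There are a common length $L$, masks $\mathbf b(u)\in\mathbb C^L$, and a chart $\iota(x,y)=\ell_1x+i\ell_2y$ with $\ell_1,\ell_2>0$, such that*

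$$
\big|\iota^{-1}F_{\mathbf b(u)}\,\iota(x,y)-(0,P_u(y))\big|<\delta\qquad\text{for all }u\text{ and all }(x,y)\in B.
$$

*Proof.* Define the shears

$$
X_P(x,y)=(x+P(y),y),\qquad Y_t(x,y)=(x,y+tx).
$$

Call $Y_{-1}$ and all $X_P$ with $\deg P\le2$ *elementary*. Limits of maps are locally uniform, and composition is continuous in this topology. Let $\mathcal G_L$ be the closure of the set of compositions of $L$ elementary maps. Then $\mathcal G_L\mathcal G_{L'}\subset\mathcal G_{L+L'}$. These sets increase with $L$, since the identity is elementary.

*Step 1: polynomial shears have bounded length.* The map $J=X_yY_{-1}X_y$ is the rotation $(x,y)\mapsto(y,-x)$. Hence $J^{-1}=J^3\in\mathcal G_9$, and $Y_t=J^{-1}X_{-ty}J\in\mathcal G_{13}$ for every $t$.

We claim that for each $k$ there is $L_k$ such that $X_P\in\mathcal G_{L_k}$ for all $P$ of degree at most $k$, whatever their coefficients. This holds for $k=2$. Assume it for some $k\ge2$. Given $g\in\mathbb R$ and $a>0$, put $t=-g/(ka^2)$. Then

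$$
X_{-ay^k}Y_tX_{ay^k}(x,y)=\big(x+ay^k-a(y+h)^k,\ y+h\big),
$$

where $h=t(x+ay^k)=-gy^k/(ka)+O(a^{-2})$. As $a\to\infty$, this map converges to $X_{gy^{2k-1}}$.

Replacing $y^k$ by $(y-j)^k$ shows that $X_{g(y-j)^{2k-1}}\in\mathcal G_{2L_k+13}$. The polynomials $(y-j)^{2k-1}$, $0\le j<2k$, span all polynomials of degree at most $2k-1$, and $X_PX_{P'}=X_{P+P'}$. The claim therefore holds for $2k-1$, and by induction for every degree.

*Step 2: loss flattens the plane.* Let $k$ bound the degrees of the $P_u$, and set $G_u=J^{-1}X_{r^{-L}P_u}$. Then

$$
r^LG_u(x,y)=\big(-r^Ly,\ r^Lx+P_u(y)\big).
$$

Fix $L\ge L_k+10$ so large that this is within $\delta/2$ of $(0,P_u(y))$ on $B$. Step 1 gives $G_u\in\mathcal G_{L-1}$. For each $u$ we can thus choose elementary maps $E_1',\dots,E_L'$, with $E_L'=\mathrm{id}$, such that $r^LE_L'\cdots E_1'$ is within $3\delta/4$ of $(0,P_u(y))$ on $B$.

The maps $E_j(\zeta)=r^jE_j'(r^{-j}\zeta)$ are also elementary. The recursion

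$$
\zeta_j=E_j(r\zeta_{j-1}) \tag{8}
$$

has the solution $\zeta_L=r^LE_L'\cdots E_1'\zeta_0$. It remains to imitate these finitely many maps $E_j$ with the Kerr element.

*Step 3: one pass gives one elementary map.* Put $\iota_\epsilon(x,y)=\epsilon^3x+i\epsilon y$. Given $\lambda\ge0$ and $\omega\in\mathbb R$, choose $w=w(\epsilon)\ge0$ such that

$$
w^2\in2\pi\mathbb Z+\epsilon^2\omega,\qquad\epsilon w\to\lambda\quad\text{as }\epsilon\to0.
$$

Modulo $2\pi$, the phase $|w+\iota_\epsilon(x,y)|^2$ equals $\phi=\epsilon^2(\omega+2\epsilon wx+y^2+\epsilon^4x^2)$. Therefore

$$
f(w+\iota_\epsilon(x,y))=(w+\epsilon^3x)\cos\phi+\epsilon y\sin\phi+i\big[\epsilon y\cos\phi-(w+\epsilon^3x)\sin\phi\big].
$$

Write $I=\omega+2\lambda x+y^2$. Expanding the sine and cosine gives

$$
\iota_\epsilon^{-1}\big(f(w+\iota_\epsilon(x,y))-w\big)\longrightarrow
H_{\lambda,\omega}(x,y):=\big(x+yI-\tfrac12\lambda I^2,\ y-\lambda I\big). \tag{9}
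$$

Now introduce a second scale $s>0$. The map $H_{1/\sqrt2,\,0}$ fixes the origin and has derivative $Y_{-1}$ there. Hence $s^{-1}H_{1/\sqrt2,\,0}(s\zeta)\to Y_{-1}\zeta$ as $s\to0$.

For $P=a_0+a_1y+a_2y^2$, take $y_*=a_2/(3s)$ and $\omega=a_1-3y_*^2$. Since $H_{0,\omega}(x,y)=(x+\omega y+y^3,y)$, we have exactly

$$
s^{-1}\big[H_{0,\omega}(sx,y_*+sy)-H_{0,\omega}(0,y_*)\big]=(x+a_1y+a_2y^2+s^2y^3,\ y).
$$

Adding the constant vector $(a_0,0)$ gives $X_P$, up to the term $s^2y^3$.

Set $\iota=s\,\iota_\epsilon$, choosing first $s$ and then $\epsilon$ small. We have shown that each of our finitely many $E_j$ is approximated, to any prescribed accuracy on any prescribed compact set, by a map

$$
\tilde E_j(\zeta)=\iota^{-1}\big(f(w_j+\iota\zeta)-w_j'\big),\qquad w_j,w_j'\in\mathbb C.
$$

For $E_L=\mathrm{id}$ we may take $w_L=w_L'=0$, by (9) with $w=\lambda=\omega=0$.

Finally, put $w_0'=0$ and $b_j=w_j-rw_{j-1}'$. Then

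$$
F_{b_j}(w_{j-1}'+\iota\zeta)=w_j'+\iota\tilde E_j(r\zeta).
$$

Thus $\iota^{-1}F_{\mathbf b}\iota$ is the recursion (8) with $\tilde E_j$ in place of $E_j$. By continuity of composition, the resulting change can be made smaller than $\delta/4$ on $B$. ∎

For the next lemma, recall that the Husimi distribution of a state $\rho$ is $\langle\alpha|\rho|\alpha\rangle\,d^2\alpha/\pi$.

**Lemma 3 (Exponential tracking).** *Fix a mask $\mathbf b$, a bounded set $Z\subset\mathbb C$, and $\varrho>0$. There is $c_1>0$ such that the following holds for all sufficiently small $\chi>0$, uniformly in $z\in Z$. When $\Phi_{\mathbf b}$ acts on the coherent state $|z/\sqrt\chi\rangle$, the Husimi distribution of the output gives probability at most $e^{-c_1/\chi}$ to*

$$
\{\alpha:\ |\sqrt\chi\,\alpha-F_{\mathbf b}(z)|>\varrho\}.
$$

*Proof.* Let $\hat n_z=\hat D(z/\sqrt\chi)\,\hat n\,\hat D(z/\sqrt\chi)^\dagger$. Consider a family of states with associated centres $z$ in a bounded set. Call it *concentrated* if, for every $\delta>0$, there is $c>0$ such that $\Pr[\hat n_z\ge\delta/\chi]\le e^{-c/\chi}$ for all small $\chi$, uniformly over the family. The initial coherent states are concentrated.

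Loss preserves concentration and moves the centre to $rz$, because in the displaced frame it only removes photons. A pulse preserves concentration and moves the centre to $z+b$. We now show that $\hat U$ preserves concentration and moves the centre to $f(z)$.

Write $\hat U=e^{-i|z|^2\hat n}e^{-i\hat H}$, with $\hat H=\frac\chi2\hat a^{\dagger2}\hat a^2-|z|^2\hat n$. The first factor is the rotation that takes $z$ to $f(z)$. In the frame displaced by $z/\sqrt\chi$, the linear terms of $\hat H$ cancel. Up to a constant, what remains is

$$
\hat H'=|z|^2\hat n+\tfrac\chi2\hat a^{\dagger2}\hat a^2+\big(\tfrac12z^2\hat a^{\dagger2}+\sqrt\chi\,z\,\hat a^{\dagger2}\hat a+\text{h.c.}\big).
$$

Fix $\delta\in(0,1]$ and let $M=\lfloor\delta/\chi\rfloor$. Let $B$ bound $|z|+|z|^2$ over the family. The operator $\hat H'$ changes photon number by at most two, and

$$
|\langle m+j|\hat H'|m\rangle|\le B(m+2)\qquad(m<M,\ j=1,2).
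$$

Put $k=\lfloor Me^{-16B-1}/2\rfloor$, which is at least 2 for small $\chi$. Define the bounded weight $W=(k+\min(\hat n,M))^k$. Its eigenvalues satisfy $1\le W_{m+j}/W_m\le e^{2k/(k+m)}$ for $j=1,2$.

The $(m+j,m)$ entry of $W^{-1}[\hat H',W^2]W^{-1}$ vanishes for $m\ge M$. For $m<M$, its modulus is at most

$$
2B(m+2)\sinh\frac{2k}{k+m}\le8Bk,
$$

since $\sinh t\le2t$ on $[0,2]$. This operator is anti-Hermitian and has at most four nonzero diagonals, so its norm is at most $32Bk$.

Let $\psi$ be a unit vector supported on $\hat n\le k$, and put $\psi_t=e^{-it\hat H'}\psi$. The vector $\psi$ lies in the domain of $\hat H'$. The weight preserves that domain, because it is a scalar plus a finite Fock matrix. We may therefore differentiate:

$$
\frac{d}{dt}\|W\psi_t\|^2\le32Bk\,\|W\psi_t\|^2.
$$

Since $\|W\psi\|\le(2k)^k$, Grönwall's inequality gives

$$
\|\mathbf 1_{\hat n\ge M}\,\psi_1\|\le(2ke^{16B}/M)^k\le e^{-k}.
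$$

For a general state, split a purification into its parts with $\hat n\le k$ and $\hat n>k$. In the displaced frame this yields

$$
\Pr\nolimits_{\rm out}[\hat n\ge M]^{1/2}\le e^{-k}+\Pr\nolimits_{\rm in}[\hat n>k]^{1/2}.
$$

The product $k\chi$ tends to a positive constant. Both terms on the right are thus exponentially small in $1/\chi$, and concentration is preserved.

After $L$ round trips the state is concentrated at $F_{\mathbf b}(z)$. In the frame centred there, the operator $\int_{|\alpha|^2>t}|\alpha\rangle\langle\alpha|\,d^2\alpha/\pi$ is diagonal in the Fock basis. Its entries are

$$
\int_t^\infty\frac{e^{-x}x^m}{m!}\,dx\le2^{m+1}e^{-t/2}.
$$

Take $t=\varrho^2/\chi$. The entries with $m<t/4$ are at most $2e^{-t/4}$, and the event $m\ge t/4$ is exponentially unlikely by concentration. ∎

## 5 Constructive realization of finite automata

Lemma 3 covers one symbol. To cover exponentially many, we turn regions of phase space into projectors, so that errors add from symbol to symbol.

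Consider a finite automaton whose states are labelled by a finite set $Q\subset\mathbb R$, with start state $0\in Q$. Let $\sigma_u:Q\to Q$ be its transition on the symbol $u$. Its trajectory is $s_0=0$, $s_k=\sigma_{u_k}(s_{k-1})$.

**Theorem 1 (One Kerr mode runs any finite automaton).** *Fix the automaton, $r\in(0,1)$ and $\delta>0$. There are masks $\mathbf b(u)$ of a common length and constants $g,c_0,\chi_0>0$ with the following property. For $0<\chi\le\chi_0$, drive the loop with the pulses $\mathbf b(u)/\sqrt\chi$. Let $\hat s_k$ be $g\sqrt\chi$ times the sample of $\hat q_{\pi/2}$ after symbol $k$. Then, for every input and every $k\ge1$,*

$$
\Pr\big[|\hat s_k-s_k|>\delta\big]\le k\,e^{-c_0/\chi}.
$$

*Proof.* By Hermite interpolation, choose polynomials with $P_u(s)=\sigma_u(s)$ and $P_u'(s)=0$ for all $s\in Q$. Because the derivatives vanish, there is $h\in(0,\delta/2]$ such that

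$$
|P_u(y)-\sigma_u(s)|\le h/4\qquad\text{whenever }|y-s|\le h.
$$

Apply Lemma 2, with tolerance $h/4$, to the union of the squares $[-h,h]\times[s-h,s+h]$. Let $Z_s$ be the image under $\iota$ of the square around $s$. Then $F_{\mathbf b(u)}$ maps $Z_s$ into the concentric half-size copy of $Z_{\sigma_u(s)}$. Choose $\varrho>0$ so small that the closed $\varrho$-neighbourhood of each half-size rectangle lies in the full rectangle.

Define

$$
\hat T_s=\int_{\sqrt\chi\,\alpha\in Z_s}|\alpha\rangle\langle\alpha|\,\frac{d^2\alpha}{\pi},
$$

and let $\Pi_s$ be its spectral projector for $[\frac12,1]$. We have $0\le\hat T_s\le1$ and $\operatorname{tr}\hat T_s=O(1/\chi)$. The spectral theorem gives

$$
\Pi_s\le2\hat T_s,\qquad1-\Pi_s\le2(1-\hat T_s).
$$

Every state $\rho$ supported in the range of $\Pi_s$ satisfies $\rho\le\Pi_s\le2\hat T_s$. With $s'=\sigma_u(s)$, Lemma 3 gives

$$
\operatorname{tr}\big[(1-\Pi_{s'})\Phi_{\mathbf b(u)}(\rho)\big]
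\le4\operatorname{tr}\big[(1-\hat T_{s'})\Phi_{\mathbf b(u)}(\hat T_s)\big]
\le4e^{-c_1/\chi}\operatorname{tr}\hat T_s\le e^{-2c_2/\chi}
$$

for some $c_2>0$ and all small $\chi$. The vacuum has weight at most $2e^{-\varrho^2/\chi}$ outside $\Pi_0$. After decreasing $c_2$, this is also at most $e^{-2c_2/\chi}$.

The gentle measurement lemma [22] states that a state of weight at most $\eta<1$ outside a projector is within trace distance $\sqrt\eta$ of its normalized projection. Channels do not increase trace distance. By induction, the state after $k$ symbols is within $(k+1)e^{-c_2/\chi}$ of a state supported in the range of $\Pi_{s_k}$.

Take $g=1/(\sqrt2\,\ell_2)$. On a coherent state with $\sqrt\chi\,\alpha=\iota(x,y)\in Z_s$, the rescaled sample is Gaussian with mean $y$ and variance $O(\chi)$. Since $|y-s|\le\delta/2$, it misses $s$ by more than $\delta$ with probability exponentially small in $1/\chi$. The inequality $\rho\le2\hat T_s$ extends this to every state supported in the range of $\Pi_s$, at the cost of a factor $O(1/\chi)$. Adding the two errors and choosing $c_0$ and $\chi_0$ small completes the proof. ∎

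## 6 Main separation theorem

**Theorem 2 (Exponential superiority of Kerr feedback).** *Fix $r\in(0,1)$ and $\varepsilon\in(0,1)$. There are constants $A,c,\bar n_0>0$ and an integer $L$, depending only on $r$ and $\varepsilon$, such that the following holds for every $\bar n\ge\bar n_0$. Put*

$$
\Lambda=e^{c\bar n},\qquad T=2\lceil\Lambda^4\rceil,
$$

*and let $y_k$ be the target (5).*

**(a) (One mode, one shot.)** *There is a Kerr loop with $\chi=A/\bar n$, photon budget $\bar n$ and masks of length $L$, whose output $\hat y_k$ is a fixed affine function of the current homodyne sample, such that for every input, in a single run,*

$$
\Pr\Big[\max_{k\le T}|\hat y_k-y_k|>\varepsilon\Big]\le\Lambda^{-1}.
$$

*Moreover, $\mathbb E(\hat y_k-y_k)^2\le\varepsilon^2$ for all $k\le T$.*

**(b) (Gaussian failure with exact moments.)** *For uniformly random input, every Gaussian reservoir with $N\le\Lambda$ modes and a polynomial readout of degree $d\le2^\Lambda$ has*

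$$
\mathbb E(\hat y_T-y_T)^2\ge1-2^{-\Lambda}.
$$

**(c) (Gaussian failure with any measurement.)** *For uniformly random input, every Gaussian reservoir with $N\le\Lambda$ modes and a measurement readout with $R,E\le2^\Lambda$ guesses $y_T$ with probability less than $\frac12+2^{-\Lambda}$.*

*Proof.* *Clause (a).* Use the automaton whose state $(e,v)\in\{0,1\}^2$ holds the current parity and the last input. On reading $u$, it moves to $(e\oplus vu,\,u)$. Label this state by $e+v\varepsilon/8$, and apply Theorem 1 with $\delta=\varepsilon/8$.

Set $A=\max_{j,u}|b_j(u)|^2/(1-r)^2$. With $\chi=A/\bar n$, the pulses satisfy Hypothesis 1. Put $\hat y_k=1-2\hat s_k$. Whenever $|\hat s_k-s_k|\le\delta$, we have $|\hat y_k-y_k|\le\varepsilon/2$.

Take $c=c_0/(10A)$. By a union bound, the probability that this fails for some $k\le T$ is at most

$$
T^2e^{-c_0\bar n/A}\le16\Lambda^8\Lambda^{-10}\le\Lambda^{-1}
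$$

for large $\bar n$. By (3), $\mathbb E\hat s_k^4=O(\chi^2\bar n^2)=O(1)$. Cauchy–Schwarz on the failure event then gives

$$
\mathbb E(\hat y_k-y_k)^2\le\varepsilon^2/4+O(\Lambda^{-1/2})\le\varepsilon^2.
$$

*Clause (b).* Here $m=T/2\ge\Lambda^4$. For large $\Lambda$,

$$
p\log_2(d+1)\le5\Lambda^2(\Lambda+1)\le m-\Lambda.
$$

Lemma 1(b) gives the claim.

*Clause (c).* Otherwise (6), with $\gamma=2^{-\Lambda}$, would give $\Lambda^4\le12\Lambda^2(4\Lambda+5)$. This is false for large $\Lambda$. ∎

**Remark 1 (Role of Hypothesis 2).** Injected encoding, which is also assumed in [1], cannot be dropped. Suppose the input may steer the propagator, as in the architecture of [4]. Let $\mathbf e_0,\mathbf e_1$ be the position directions of two modes, and set $S(u)\mathbf e_v=(-1)^{uv}\mathbf e_u$. With enough added noise this is a Gaussian channel. Starting from $\mu_0=\mathbf e_0$, its mean is $\mu_k=y_k\mathbf e_{u_k}$, so a readout of exact means computes the target.

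## 7 Resource scaling: the exponential is optimal

We now show that every Kerr loop forgets its past within $e^{O(\bar n)}$ round trips. Write $\mathsf F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for the fidelity. We use three standard facts [22]. Channels do not decrease $\mathsf F$. It satisfies $\mathsf F^2\ge\operatorname{tr}\rho\sigma$. It is the supremum of the overlaps of purifications (Uhlmann's theorem).

**Lemma 4 (Loss leaves an overlap).** *For each $\tau\in(0,1)$ there is $C_\tau>0$ such that all states with $\nu:=\langle\hat n\rangle_\rho+\langle\hat n\rangle_\sigma<\infty$ satisfy*

$$
\mathsf F(\mathcal L_\tau\rho,\mathcal L_\tau\sigma)\ge e^{-C_\tau\nu}.
$$

*Proof.* Denote this fidelity by $\mathsf F$. On two modes, let $\hat n_-$ count the photons in $(\hat a_1-\hat a_2)/\sqrt2$. The function $g(t)=\operatorname{tr}[(\rho\otimes\sigma)\,t^{\hat n_-}]$ is holomorphic on the unit disc, with $|g|\le1$. Jensen's inequality gives $g(\frac12)\ge2^{-\nu}$.

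The swap operator equals $(-1)^{\hat n_-}$. Equal loss on both modes commutes with beam splitters, so it thins $\hat n_-$ binomially. Hence

$$
\operatorname{tr}[\mathcal L_{\tau'}(\rho)\mathcal L_{\tau'}(\sigma)]=g(1-2\tau').
$$

For $\tau'\in[\tau,1]$ we have $\mathcal L_\tau=\mathcal L_{\tau/\tau'}\mathcal L_{\tau'}$, and so $0\le g(1-2\tau')\le\mathsf F^2$.

Fix a closed interval $I$ of positive length inside $(-1,\min(0,1-2\tau))$. Let $\omega>0$ be its harmonic measure at $\frac12$ in the disc slit along $I$. The two-constants theorem [23] states that a holomorphic function with $|g|\le1$ on the disc obeys $|g(\frac12)|\le(\max_I|g|)^\omega$. Thus $2^{-\nu}\le\mathsf F^{2\omega}$, and $\omega$ depends only on $\tau$. ∎

**Proposition 1 (Echo state property).** *For each $r\in(0,1)$ there is $C_1>0$ with the following property. Let $\bar n\ge1$, let $\chi$ be arbitrary, and take any pulse sequence obeying Hypothesis 1. After $t$ round trips, any two initial states of mean photon number at most $\bar n$ are within trace distance*

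$$
\tfrac32\exp\big(-t\,e^{-C_1\bar n}\big).
$$

*Proof.* Put $F_0=\frac12e^{-4C_{r^2}\bar n}$ and $\epsilon=F_0^2/(16\bar n)$. Suppose an operator is written as $a(\rho-\sigma)$, with $a\ge0$ and states $\rho,\sigma$. Give this representation the cost $a(2+\epsilon\nu)$, where $\nu=\langle\hat n\rangle_\rho+\langle\hat n\rangle_\sigma$.

We show that the image of the operator under one round trip has a representation whose cost is at most $1-(1-r)F_0^2/18$ times as large. We may take $a=1$. Denote the output states by $\rho',\sigma'$, and their total mean photon number by $\nu'$.

*Case $\nu\ge4\bar n$.* Use the representation $\rho'-\sigma'$. By (2), $\nu'\le\nu-(1-r)\nu/2$. Since $\epsilon\nu\ge F_0^2/4$, the relative decrease in cost is at least

$$
\frac{(1-r)\epsilon\nu}{2(2+\epsilon\nu)}\ge\frac{(1-r)F_0^2}{18}.
$$

*Case $\nu<4\bar n$.* Here $\nu'\le4\bar n$ by (2). The pulse and the Kerr element are unitary. Lemma 4 and Uhlmann's theorem therefore give purifications $\psi,\phi$ of $\rho',\sigma'$ with real overlap $F\ge F_0$. Set

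$$
\lambda^2=\sqrt{\frac{1-F_0}{1+F_0}},\qquad v_\pm=\tfrac12\big[\lambda(\psi+\phi)\pm\lambda^{-1}(\psi-\phi)\big].
$$

Then $|\psi\rangle\langle\psi|-|\phi\rangle\langle\phi|=|v_+\rangle\langle v_+|-|v_-\rangle\langle v_-|$. The vectors $\psi+\phi$ and $\psi-\phi$ are orthogonal, and $\lambda\le1$. Hence

$$
\|v_+\|^2=\|v_-\|^2=\tfrac12\big[\lambda^2(1+F)+\lambda^{-2}(1-F)\big]\le\sqrt{1-F_0^2}.
$$

The parallelogram law gives $\sum_\pm\langle v_\pm|\hat n|v_\pm\rangle\le\lambda^{-2}\nu'\le8\bar n$. Tracing out the purifying system yields a representation of cost at most

$$
2\sqrt{1-F_0^2}+8\epsilon\bar n\le2-F_0^2/2.
$$

The original cost was at least 2, so the relative decrease is at least $F_0^2/4$.

The initial difference has cost at most 3, and trace distance is at most half the cost. Iterating proves the proposition, with $C_1$ chosen so that $(1-r)F_0^2/18\ge e^{-C_1\bar n}$ for all $\bar n\ge1$. ∎

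In particular, the loop of Theorem 2 has fading memory, although on an exponentially long time scale.

Fix $r$. Let $N_G(\bar n)$ be the least $N$ for which every binary-input Kerr loop of budget $\bar n$, with any coupling and masks, can be replaced by a Gaussian reservoir of at most $N$ modes. Replacement means that a measurement readout with $R,E\le2^N$ reproduces the distribution of the current homodyne sample to total variation distance $1/10$, at each time and for each input.

**Theorem 3 (Mode-count law).** *For each $r\in(0,1)$ there are $c,C>0$ such that, for all large $\bar n$,*

$$
e^{c\bar n}\le N_G(\bar n)\le e^{C\bar n}.
$$

*Proof.* For the lower bound, take the loop of Theorem 2(a) with $\varepsilon=\frac12$. Thresholding the output of any replacement guesses $y_T$ with probability at least $\frac9{10}-\Lambda^{-1}$. By Theorem 2(c), this forces $N>\Lambda$.

For the upper bound, put $N=\lceil e^{C_1\bar n}\ln30\rceil$. By (3) and Proposition 1, the loop state is always within trace distance $1/20$ of the state obtained by running only the last $N$ symbols from vacuum.

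Store these symbols in an $N$-mode linear shift register. Encode $u$ as the coherent state $|(1+u)\alpha\rangle$ with $\alpha>0$, so that vacuum marks an unused slot. For a suitable $\alpha^2=O(\ln N)$, homodyne detection identifies the contents of all slots with probability at least $19/20$. The readout then draws from the sample distribution belonging to the decoded string. The total error is at most $1/10$, with $R=1$ and $E=O(N\ln N)$. ∎

## 8 The kernel-rank axis at fixed coupling

Theorem 2 lets the coupling decrease as the budget grows. The rank separation of [1] is stated at any nonzero coupling, with a deeper loop for each $N$. For bilinear kernels, one fixed loop in fact works against every $N$.

**Theorem 4 (Infinite rank from one fixed loop).** *Let $r\in(0,1)$ and $\chi\notin2\pi\mathbb Z$. Use one pulse per symbol, $\beta(u)=u\in[-1,1]$, and the output $\langle\hat q_\theta^2\rangle$. For all but countably many $\theta$:*

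**(a) (Full rank.)** *The bilinear Volterra kernel at zero input has rank $M$ at every memory depth $M$.*

**(b) (No finite Gaussian match.)** *For all $N,d$ there is $\varepsilon_{N,d}>0$ such that every $N$-mode Gaussian reservoir with a polynomial readout of degree $d$ misses this output by at least $\varepsilon_{N,d}$ on some input.*

*Proof.* *(a)* In the Fock basis one checks that

$$
\hat U^\dagger\hat a\hat U=e^{-i\chi\hat n}\hat a,\qquad\hat U^\dagger\hat a^2\hat U=e^{-i\chi(2\hat n+1)}\hat a^2.
$$

For inputs bounded by $t$, (3) gives $\langle\hat n\rangle=O(t^2)$ and $\langle\hat a^{\dagger2}\hat a^2\rangle=O(t^4)$. Also, $|e^{-i\phi n}-1|\le2\sqrt n$ for real $\phi$ and integers $n\ge0$. By Cauchy–Schwarz, one round trip acts as

$$
\begin{aligned}
\langle\hat a\rangle'&=r\langle\hat a\rangle+u+O(t^2),\\
\langle\hat n\rangle'&=r^2\langle\hat n\rangle+2ru\operatorname{Re}\langle\hat a\rangle+u^2,\\
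\langle\hat a^2\rangle'&=e^{-i\chi}\big(r^2\langle\hat a^2\rangle+2ru\langle\hat a\rangle+u^2\big)+O(t^3).
\end{aligned}
$$

Solving these recursions gives

$$
\langle\hat q_\theta^2\rangle_k=\tfrac12+\sum_{0\le m,m'<k}K(m,m')\,u_{k-m}u_{k-m'}+O(t^3),
$$

where

$$
K(m,m')=r^{m+m'}\varphi(\min(m,m')),\qquad\varphi(m)=1+\cos\big(2\theta+(m+1)\chi\big).
$$

Subtracting consecutive rows of the matrix $\varphi(\min(m,m'))$ shows that

$$
\det[K(m,m')]_{0\le m,m'<M}=r^{M(M-1)}\varphi(0)\prod_{m=1}^{M-1}\big(\varphi(m)-\varphi(m-1)\big).
$$

Here $\varphi(m)-\varphi(m-1)=-2\sin(\chi/2)\sin(2\theta+(m+\frac12)\chi)$. Outside a countable set of $\theta$, no factor vanishes.

*(b)* Take $M=(d+1)^p+2$, and consider the matrix $\varphi(\min(2j,2l+1))$ for $0\le j,l<M$. Row $j+1$ minus row $j$ vanishes for $l<j$ and is nonzero at $l=j$. Hence the matrix $K(2j,2l+1)$ has rank at least $M-1$.

On inputs of length $2M$, form the mixed second differences of the output at zero input, with increment $t$ at lags $2j$ and $2l+1$. For the Kerr loop they equal $2t^2K(2j,2l+1)+O(t^3)$. For a fixed small $t$, this matrix has rank greater than $(d+1)^p$.

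For a Gaussian reservoir, the same matrix has rank at most $(d+1)^p$ by Lemma 1(a). Matrices obeying this rank bound form a closed set, so the Kerr matrix is at positive distance from all of them. Each entry involves four output values, which gives the uniform error floor. ∎

**Remark 2 (Rank and signal size).** Loss enters $K$ only by rescaling rows and columns. It controls the size of the singular values and has no effect on the rank. Theorem 4 is thus a statement about representation, and its error floors may be very small. In Theorem 2 the signal and the Gaussian error are both of order one.

## 9 Discussion

At any fixed loss, replacing one Kerr mode of photon budget $\bar n$ takes $e^{\Theta(\bar n)}$ Gaussian modes in the worst case. The advantage is visible in a single run with a linear homodyne readout. Neither a cap set by feedback depth nor a large shot cost is inherent in Kerr feedback.

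**Scope.** The comparison is with Gaussian reservoirs under injected encoding. It is not a quantum advantage, since a classical four-state machine computes the target. The loop model includes loss and vacuum noise, but no thermal or technical noise. The masks are designed for the task and come from successive limits, so the constant $c$ may be very small and $\bar n_0$ very large.

**Open questions.** (i) What is the best exponent as a function of the loss, and can short masks achieve a useful one? (ii) At a fixed strong coupling, can the mode count grow faster than every power of the feedback depth? (iii) Does an exponential separation hold for masks chosen at random?
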